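# The VC dimension of constraint-based grammars on tableaux with many candidates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Harmonic Grammar (HG) and Optimality Theory (OT) with $k$ constraints are both known to have VC dimension $k-1$ on tableaux with two candidates. We extend this theorem to tableaux with up to $n$ candidates, taking a grammar to be the set of input–output pairs that it generates. The VC dimension of HG is
$$\lfloor (k-1)/2\rfloor\log_2 n+k\log_2\log_2 n+O(k+\log\log n).$$
That of OT is at most
$$k\log_2\log_2 n+k\log_2\log_2\log_2 n+O(k),$$
and this is exact up to $O(k)$ once $k$ is slightly larger than $\log n$. The capacity per constraint is therefore exponentially greater for weightings than for rankings. The gap persists when no candidate violates any constraint more than once. It follows that the number of observed winners needed to guarantee the success of every consistent learner is of a different order in the two models.

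*Key words:* complexity, learnability, Harmonic Grammar, Optimality Theory, VC dimension, graph dimension

## 1. Introduction

In Harmonic Grammar (HG; Legendre et al., 1990), the output for an input is the candidate whose weighted sum of constraint violations is least. In Optimality Theory (OT; Prince and Smolensky, 1993/2004), the constraints are ranked and violations are compared lexicographically. Riggle (2009) proved that OT with $k$ constraints has Vapnik–Chervonenkis (VC) dimension $k-1$. Bane, Riggle and Sonderegger (2010) proved the same for HG, and concluded that worst-case sample complexity does not distinguish the models. Later comparisons have turned to mistake bounds (Magri, ms.) and to other error bounds and simulations (Enguehard et al., 2018).

The value $k-1$ governs learning from comparisons of two candidates. A learner who hears an output learns that it has beaten all of its competitors, and a hypothesis must reproduce all of those victories to get the form right. For such data the relevant quantity is the VC dimension of the generated sets of input–output pairs. Ties aside, this is the *graph dimension* of Natarajan (1989). We write $V_{\rm HG}(k,n)$ and $V_{\rm OT}(k,n)$ for its values on tableaux with at most $n$ candidates. The two theorems above are the case $n=2$.

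The closest earlier work on larger $n$ is that of Daniely and Shalev-Shwartz (2014). For linear predictors with $k$ real features and $n$ labels, they show that the sample complexity of the worst consistent learner can scale as $k\log n$, matching the known upper bound in order of magnitude. For $k=3$ the question is essentially one about independent families of convex polygons, where the leading term $\log_2 n$ is classical (Rényi et al., 1951; Grünbaum, 1975). For OT, the rankings that select a given winner form an antimatroid (Merchant and Riggle, 2016). We know of no published bounds on $V_{\rm OT}$ better than $k-1$ from below and the generic $O(k\log\min(k,n))$ from above.

We determine both dimensions through their second terms. Logarithms are to base 2, and implied constants are absolute. For all $k\ge3$ and $n\ge4$,
$$V_{\rm HG}(k,n)=\left\lfloor\frac{k-1}{2}\right\rfloor\log n+k\log\log n+O(k+\log\log n).\tag{1}$$
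For $n\ge16$ and $k\ge\log n\,(\log\log n)^3$,
$$V_{\rm OT}(k,n)=k\log\log n+k\log\log\log n+O(k),\tag{2}$$
and the upper bound in (2) holds for every $k$. For large $k$, then, each dimension is known to within an additive constant per constraint, and the parity found at $n=2$ fails by an unbounded factor.

Section 2 fixes notation. Section 3 defines the dimension and states two lemmas used for both models. Section 4 proves (1) and shows that violation counts of 0 and 1 suffice. Section 5 proves (2). Section 6 draws the consequences for learning. The appendix proves the combinatorial lemma behind both lower bounds.

## 2. Background

Write $[m]=\{1,\dots,m\}$. We identify a candidate with its violation vector in $\mathbb Z_{\ge0}^k$. A *tableau* is a finite nonempty set $T$ of such vectors. Since constraints are arbitrary functions, every finite collection of tableaux arises from some lexicon and some set of $k$ constraints.

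An HG grammar is a weighting $w\in\mathbb R_{>0}^k$, under which $v$ *beats* $u$ if $w\cdot(u-v)>0$. An OT grammar is a total order on the constraints, under which $v$ beats $u$ if $v$ has fewer violations of the highest constraint on which they differ.

A *datum* is a pair $(T,u)$ with $u\in T$. It stands for an input with a proposed output, and the other members of $T$ are its *competitors*. The *language* of a grammar contains $(T,u)$ if no competitor beats $u$. Otherwise the grammar *excludes* the datum. As in Bane et al. (2010), tied optima are both in the language. None of our lower bounds uses a tie.

| input 1 | $c_1$ | $c_2$ | | input 2 | $c_1$ | $c_2$ |
|---|---|---|---|---|---|---|
| *a* | 1 | 1 | | *d* | 1 | 2 |
| *b* | 2 | 0 | | *e* | 2 | 0 |
| *c* | 0 | 4 | | *f* | 0 | 6 |

Figure 1: Two tableaux with three candidates each.

In Fig. 1, candidate *a* is optimal in HG when $1\le w_1/w_2\le3$, and *d* is optimal when $2\le w_1/w_2\le4$. No ranking selects either of them.

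## 3. The VC dimension of a class of languages

**Definition 1.** A set of data is *shattered* if, for each subset $F$, some grammar excludes the members of $F$ and no other member of the set. $V_{\rm HG}(k,n)$ and $V_{\rm OT}(k,n)$ are the largest sizes of sets shattered by weightings and by rankings, among data with $k$ constraints and at most $n$ candidates.

For $n=2$, excluding one candidate means selecting the other, so both values are $k-1$.[^1] For larger tableaux, Bane et al. call a set shatterable when *every* choice of one winner per tableau is realized, and they show that this notion reduces to the binary case. Definition 1 is the ordinary notion of shattering for sets of input–output pairs, and it does not reduce in this way. In Fig. 1 the ratios $w_1/w_2=\frac12,\frac32,\frac52,\frac72$ shatter the two data with outputs *a* and *d*, although $k-1=1$.

[^1]: Ties do not change this. If binary data are shattered in HG, their difference vectors $\delta_t=u_t-v_t$ are linearly independent: a relation $\sum c_t\delta_t=0$ with some $c_t>0$ is contradicted by the weighting that excludes exactly the data with $c_t>0$. Any weighting can therefore be perturbed so that all ties are broken in favor of the $u_t$.

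Our upper bounds count the patterns that grammars produce on $m$ data, and then use the following fact.

**Lemma 3.1.** *If $A\ge2$, $x\ge0$ and $2^x\le A(1+x)$, then $x\le\log A+\log\log A+2$.*

*Proof.* Put $a=\log A\ge1$. The function $2^x/(1+x)$ is strictly increasing for $x\ge1$. At $x=a+\log a+2$ its value is $4aA/(a+\log a+3)\ge A$. □

For the lower bounds, note that one successful competitor suffices to exclude a datum. If different parts of a grammar control different competitors, the excluded set is the union of the sets that the parts exclude. We need an economical way of writing every set as such a union.

**Definition 2.** A *list* is a possibly empty sequence of distinct elements of $[m]$. An *$h$-bundle* is an $h$-tuple of lists. Families $\mathcal B_1,\dots,\mathcal B_q$ of $h$-bundles *spell* $F\subseteq[m]$ if one can pick a bundle from each family, and a possibly empty prefix of each list in those bundles, so that the union of the prefixes is $F$.

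**Lemma 3.2.** *There are constants $C,N_0$ with the following property. Let $h\in\{1,2\}$, $N\ge N_0$, $1\le q\le3\log\log N$, and*
$$m=\lfloor q\log N+(hq-2)\log\log N-Cq\rfloor .$$
*Then there are $q$ families of $h$-bundles that spell every subset of $[m]$, such that each family has at most $N$ bundles and each element of $[m]$ occurs at most $N$ times in all the families together.*

Informally, the choice of a bundle supplies $\log N$ bits, and the length of each prefix supplies another $\log\log N$. The proof is in the appendix.

## 4. The VC dimension of Harmonic Grammar

**Theorem 4.1.** *Let $k\ge3$, $n\ge4$ and $r=\lfloor(k-1)/2\rfloor$. Then*
$$r\log n+(k-4)\log\log n-O(k)\ \le\ V_{\rm HG}(k,n)\ \le\ r\log n+(k-1)\log\log n+O(k).$$

The lower bound starts from a familiar device: each of a set of points in convex position can be cut off from the others by a line (compare Rényi et al., 1951; Daniely and Shalev-Shwartz, 2014). Here such a point selects a bundle, and a small displacement from it selects two prefixes.

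*Proof of lower bound.* We may assume that $n$ is large, since otherwise the term $O(k)$ absorbs the bound. Put $N=n-1$. Take one constraint $Z$ and $r$ pairs of constraints $(X_i,Y_i)$. A remaining constraint, if there is one, is ignored. The weight of $Z$ will always be 1.

Consider a group of $q\le3\log\log N$ pairs, and apply Lemma 3.2 with $h=2$, assigning one family to each pair. Number the bundles of each family by distinct $a\in\{2,4,\dots,2N\}$, and the two lists of a bundle by $\sigma=\pm1$.

We build one datum for each $t\in[m]$. Whenever $t$ is entry $p$ of list $\sigma$ of bundle $a$ of family $i$, the datum receives a competitor $v$ with
$$w\cdot(u-v)=8m\big[(2a+\sigma)w_{X_i}-w_{Y_i}-(a^2+\sigma a)w_Z\big]-(2p-1)w_Z.\tag{3}$$
The coefficients are integers, so these competitors exist if the entries of $u$ are large enough. Each datum has at most $N+1=n$ candidates.

Let $F\subseteq[m]$. Suppose that its spelling uses bundle $a_0$ of family $i$, with prefix lengths $p_{+}$ and $p_{-}$. Put
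$$\xi=\frac{p_+-p_-}{8m},\qquad \zeta=\frac{p_++p_-}{8m},\qquad w_{X_i}=a_0+\xi,\qquad w_{Y_i}=a_0^2+2a_0\xi-\zeta .$$
These weights are positive, because $|\xi|\le\frac18$ and $\zeta\le\frac14$. With $D=a-a_0$, the bracket in (3) equals
$$\frac{p_\sigma}{4m}+D(2\xi-\sigma)-D^2 .$$
If $D\ne0$, then $|D|\ge2$ and the bracket is at most $\frac14+|D|(\frac54-|D|)<0$, so $u$ beats $v$. If $D=0$, then (3) equals $2(p_\sigma-p)+1$, so $v$ beats $u$ when $p\le p_\sigma$ and loses otherwise. The excluded data are thus exactly those in the chosen prefixes, whose union is $F$.

If $r\le3\log\log N$, use a single group with $q=r$, and note that $2r-2\ge k-4$. Otherwise, divide the pairs into groups with sizes between $\log\log N$ and $3\log\log N$. A group of size $q$ then shatters $q(\log n+2\log\log n-O(1))$ data. The groups share only $Z$, so the union of their data is shattered. Its size is $r\log n+2r\log\log n-O(k)$. □

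For fixed $k$, the upper bound follows from a bound of Aronov, Bern and Eppstein on arrangements of polytopes (see Agarwal and Sharir, 2000). We give an argument that also controls the dependence on $k$. It uses a consequence of the Upper Bound Theorem (McMullen, 1970): a $d$-dimensional polytope with at most $L$ facets has at most $2\binom{L}{\lfloor d/2\rfloor}$ vertices.

*Proof of upper bound.* Put $d=k-1$, so that $r=\lfloor d/2\rfloor$. Suppose that $m\ge d$ data $(T_t,u_t)$ are shattered, and choose a witnessing weighting for each subset. Scale the witnesses to have coordinate sum 1. They then lie in the interior of a simplex $\Delta$ in a space that we identify with $\mathbb R^d$.

Datum $t$ is in the language when all the affine functions $w\cdot(u_t-v)$, for $v\in T_t\setminus\{u_t\}$, are nonpositive. Subtract a small positive constant from each function, so that at the witnesses zeros become negative and no other sign changes. Then perturb these functions, and the $d+1$ functions defining $\Delta$, without changing any sign at a witness. We may arrange that $\Delta$ remains a simplex, that any $d$ of the zero hyperplanes have independent normals, and that no $d+1$ of them meet. Let $K_t$ be the closed polyhedron on which the functions of datum $t$ are nonpositive.

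For $F\subseteq[m]$, let $U_F$ consist of the interior points of $\Delta$ that lie outside $K_t$ for $t\in F$ and in the interior of $K_t$ for $t\notin F$. This set is bounded and contains a witness. Let $x$ be a point of its closure farthest from the origin, and let $J=\{t:x\in\partial K_t\}$. By general position, $|J|\le d$. For $t\notin J$, we have $t\in F$ exactly when $x\notin K_t$. Hence $F$ is determined by the triple $(J,\,F\cap J,\,x)$.

Near $x$, membership in $U_F$ depends only on the signs of the functions that vanish at $x$ and belong to $\Delta$ or to some $K_t$ with $t\in J$. If there were fewer than $d$ of these, they would all be constant along some direction. The closure of $U_F$ would then contain a segment with midpoint $x$, contradicting the choice of $x$. So $x$ is a vertex of the $d$-polytope $\Delta\cap\bigcap_{t\in J}K_t$, which has at most $d+1+d(n-1)=dn+1$ facets.

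Counting triples, and using $(dn+1)/r\le4n$, we obtain
$$2^m\le\sum_{j\le d}\binom mj2^j\cdot2\binom{dn+1}{r}\le\Big(\frac{2em}{d}\Big)^d\cdot2\,(4en)^r .$$
Taking $d$th roots gives $2^{m/d}\le26\,n^{r/d}\,(m/d)$. By Lemma 3.1, $m\le r\log n+d\log\log n+O(d)$. □

The tableaux in (3) have large violation counts. These can be removed when there are enough constraints.

**Theorem 4.2.** *If $n\ge4$ and $k\ge n^7$, then weightings shatter $\frac k2\log n+k\log\log n-O(k)$ data with at most $n$ candidates each, all in $\{0,1\}^k$.*

*Proof.* Again assume that $n$ is large. Every form (3) is $\alpha w_{X_i}-\beta w_{Y_i}-\gamma w_Z$ for positive integers $\alpha,\beta,\gamma\le A:=n^3$. Choose a prime $P$ with $\sqrt k\le P\le3\sqrt k$, so that $P\ge A$. Reserve $2AP+A\le7k/\sqrt n$ auxiliary constraints, and carry out the construction of Theorem 4.1 on the others. This loses only $O(k)$ data.

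The grid $[A]\times\mathbb Z_P$ contains $P^2\ge k$ lines $\{(s,\,c+c's):s\in[A]\}$, and two lines share at most one point. Assign a different line $L_i$ to each pair $(X_i,Y_i)$. For each point $g$ on an assigned line, take an auxiliary constraint $X'_g$, and give it weight $\sum_{i:g\in L_i}w_{X_i}$. If $G$ is a set of $\alpha$ points of $L_i$, then
$$\alpha w_{X_i}=\sum_{g\in G}w_{X'_g}-\sum_{j\ne i:\ L_j\cap G\ne\emptyset}w_{X_j}.$$
Treat $\beta w_{Y_i}$ in the same way, using further constraints $Y'_g$. Write $\gamma w_Z$ as the sum of the weights of $\gamma$ out of $A$ further constraints of weight 1.

Each form (3) has now been replaced by one with coefficients in $\{-1,0,1\}$ and the same value at every witness. The constraints $X'_g$ and $Y_j$ only receive coefficients 0 and 1. All others only receive 0 and $-1$. Let $u$ violate each constraint of the first kind once, and nothing else. Subtracting a coefficient vector from $u$ then gives a competitor in $\{0,1\}^k$. □

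## 5. The VC dimension of Optimality Theory

**Theorem 5.1.** *For $n\ge16$ and every $k$,*
$$V_{\rm OT}(k,n)\le k\log\log n+k\log\log\log n+O(k).$$
*If $k\ge\log n\,(\log\log n)^3$, then rankings shatter $k\log\log n+k\log\log\log n-O(k)$ data with at most $n$ candidates each, all in $\{0,1\}^k$.*

As one reads down a ranking, the set of constraints already passed can only grow. We store information in this growing set, as in the write-once memories of Rivest and Shamir (1982).

**Lemma 5.2.** *Let $B$ be a set of sufficiently large size $b$. Let $g$ and $\ell$ be integers with $\log b\le g\le2\log b$ and $b/\log b\le\ell\le b$, and put $N=\lfloor\ell/6\rfloor$. There is a coloring $\chi:2^B\to[N]$ with the following property. For every $S\subseteq B$ of size $b-\ell$ and every $(a_1,\dots,a_g)\in[N]^g$, one can add $g+2$ new elements to $S$, one at a time, so that the last $g$ sets obtained have colors $a_1,\dots,a_g$.*

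*Proof.* Color the sets independently and uniformly. Fix $S$ and the color sequence, and split $B\setminus S$ into two nearly equal halves. For each pair of elements of the first half, make one attempt: add that pair, and then repeatedly add an element of the second half that gives the next required color.

Each step inspects at least $\ell/3$ sets not inspected before, so it fails with probability at most $e^{-2}$. An attempt thus succeeds with probability at least $(1-e^{-2})^{2\log b}\ge b^{-1/2}$. Different attempts inspect disjoint collections of sets. All of them fail with probability at most $\exp\big(-\binom{\lfloor\ell/2\rfloor}{2}b^{-1/2}\big)\le\exp(-b^{1.4})$. There are at most $2^bN^g$ choices of $S$ and the sequence, so a union bound completes the proof. □

*Proof of lower bound.* Assume that $n$ is large. Put $b=\lfloor\log n\rfloor$ and $q=\lceil\log\log b\rceil$, and let $g$ be a multiple of $q$ between $\log b$ and $2\log b$. Reserve *marker* constraints $z_{j,p}$ for $1\le j<b$ and $1\le p\le\log^2b$. Divide the other constraints into blocks of size $b$, ignoring any remainder. We describe the data for one block $B$.

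Call $j$ the *level* of the $j$-element subsets of $B$. Let $\ell$ range over the values $b,\ b-(g+2),\ b-2(g+2),\dots$ that are at least $b/\log b$. For each such $\ell$, declare the $g$ levels $b-\ell+3,\dots,b-\ell+g+2$ *active*, and color their sets by Lemma 5.2. Different values of $\ell$ use different levels, all less than $b$. By repeated use of the lemma, for any prescribed colors at the active levels there is an ordering $x_1,\dots,x_b$ of $B$ whose initial segments $S_j=\{x_1,\dots,x_j\}$ have those colors.

Divide the $g$ active levels belonging to $\ell$ into groups of $q$. Apply Lemma 3.2 to each group, with $h=1$, $N=\lfloor\ell/6\rfloor$ and a new ground set. Assign one family to each level $j$ of the group, and write its lists as $\lambda_{j,1},\dots,\lambda_{j,N}$, padding with empty lists. The ground set has at least $q(\log\ell+\log\log b-O(1))$ elements and at most $\log^2b$.

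Each element $t$ of a ground set becomes a datum. Its output $u$ violates every marker once, and nothing else. For each level $j$ of its group, and each $j$-element set $S\subset B$ such that $t$ occurs in $\lambda_{j,\chi(S)}$, say in position $p$, the datum has the competitor
$$v=u-\mathbf 1_{\{z_{j,p}\}}+\mathbf 1_{B\setminus S}.\tag{4}$$
There is at most one competitor for each proper subset $S$, so there are at most $2^b\le n$ candidates. Competitor (4) beats $u$ exactly when every member of $B$ ranked above $z_{j,p}$ lies in $S$.

Let $F$ be any set of these data. Spelling its part in each ground set gives a color $a_j$ and a prefix length $p_j$ for each active level $j$. Put $p_j=0$ at the other levels. Order $B$ so that $\chi(S_j)=a_j$ at every active level. Rank the markers in the lexicographic order of $(j,p)$, and put $x_1$ above all of them. Insert $x_{j+1}$ into the run $z_{j,1},z_{j,2},\dots$ after its first $p_j$ members.

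The members of $B$ above $z_{j,p}$ now form the set $S_j$ if $p\le p_j$, and $S_{j+1}$ otherwise. Since $|S|=j$, competitor (4) beats $u$ exactly when $S=S_j$ and $p\le p_j$. The excluded set is therefore $F$. The order of the markers never changes, and each comparison involves one marker and one block. All blocks can thus be inserted independently, and the union of their data is shattered.

For a suitable constant $C'$, the number of data per block is at least
$$\frac{g}{g+2}\sum_{b/\log b\,\le\, i\,\le\, b}\big(\log i+\log\log b-C'\big)=b\,(\log b+\log\log b-O(1)).$$
At most $2b\log^2b$ constraints lie outside the blocks. They cost $O(b\log^3b)=O(k)$ data. □

For the upper bound we encode the winners so that they can be recovered by a version of Recursive Constraint Demotion (Tesar and Smolensky, 2000). We reveal the winners of a random fraction, about $k/(m\log n)$, of the $m$ tableaux. Once no revealed tableau prevents a constraint from being ranked next, few of the others do, so a small counter can record how long that constraint must still wait. This use of sampling is in the spirit of Clarkson and Shor (1989).

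*Proof of upper bound.* Let $m$ data $(T_t,u_t)$ be shattered. Whether $v$ beats $u_t$ depends only on the signs of the coordinates of $v-u_t$ (Prince, 2002). Replacing each $v\in T_t$ by $\mathbf 1+\operatorname{sign}(v-u_t)$, we may assume that all violation counts lie in $\{0,1,2\}$. Let $\mathcal Y$ be the set of tuples $y=(y_1,\dots,y_m)$ of winners that rankings produce. Then $|\mathcal Y|\ge2^m$.

*Strata.* Fix $y\in\mathcal Y$ and put $S_0=\emptyset$. Given a set $S_j$ of constraints, define for each tableau $t$ and constraint $c$
$$\mu_{t,c}(j)=\min\{v(c): v\in T_t\text{ agrees with }y_t\text{ on }S_j\},\qquad \delta_{t,c}(j)=y_t(c)-\mu_{t,c}(j).$$
Let $S_{j+1}=\{c:\delta_{t,c}(j)=0\text{ for all }t\}$. Then $S_j\subseteq S_{j+1}$, and the gaps $\delta_{t,c}(j)\in\{0,1,2\}$ are nonincreasing in $j$.

If $S_j\ne[k]$, take a ranking that produces $y$, and let $c$ be its highest constraint outside $S_j$. A candidate that agrees with $y_t$ on $S_j$ and has fewer violations of $c$ would beat $y_t$. So $c\in S_{j+1}$. It follows that $S_k=[k]$.

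*The code.* Fix $R\subseteq[m]$. Let $\tau_c$ be the least $j\ge0$ such that $\delta_{t,c}(j)=0$ for all $t\in R$, and put
$$a_c=\sum_{t=1}^m\delta_{t,c}(\tau_c).$$
We claim that $(y_t)_{t\in R}$ and $(a_c)_{c\in[k]}$ determine $y$.

Suppose that we have recovered $S_0,\dots,S_j$ and the values of all the $y_t$ on $S_j$. Then we know every $\mu_{t,c}(i)$ with $i\le j$, and hence $\delta_{t,c}(i)$ for $t\in R$. We can therefore tell whether $\tau_c\le j$, and find $\tau_c$ if so. If $\tau_c>j$, then $c\notin S_{j+1}$. Otherwise we compute
$$\sum_t\delta_{t,c}(j)=a_c-\sum_t\big(\mu_{t,c}(j)-\mu_{t,c}(\tau_c)\big).$$
This is zero exactly when $c\in S_{j+1}$, in which case $y_t(c)=\mu_{t,c}(j)$ for all $t$. The claim follows by induction.

*Counting.* Put each $t$ in $R$ independently with probability $\rho=1/(1+4(m/k)\log n)$. For fixed $y$ and $c$, order the tableaux by the first $j$ at which $\delta_{t,c}(j)=0$, latest first. This order does not depend on $R$. Every tableau that contributes to $a_c$ precedes all members of $R$ in it. Hence $\mathbb E\,a_c\le2\sum_{i\ge1}(1-\rho)^i\le2/\rho$.

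By Markov's inequality, for each $y$ we have both $|R|\le4\rho m$ and $\sum_ca_c\le8k/\rho$ with probability at least $\frac12$. Some single $R$ therefore has both properties for at least half of $\mathcal Y$. Counting the possible codes, and using $n^{4\rho m}\le2^k$, gives
$$|\mathcal Y|\le2\,n^{4\rho m}\binom{\lfloor8k/\rho\rfloor+k}{k}\le2\cdot2^k\Big(\frac{9e}{\rho}\Big)^k\le\Big(400\log n\,\Big(1+\frac mk\Big)\Big)^k .$$
Lemma 3.1, with $x=m/k$ and $A=400\log n$, completes the proof. □

## 6. Discussion

Suppose that data are drawn independently from a distribution on a target language. A learner is *consistent* if its grammar generates every datum seen, and its *error* is the probability that its grammar excludes a new one. If the VC dimension is $V$, then
$$O\big((V\log(1/\varepsilon)+\log(1/\delta))/\varepsilon\big)$$
observations ensure, with probability $1-\delta$, that every consistent learner has error at most $\varepsilon$ (Blumer et al., 1989).

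The factor $V$ is necessary, by an argument of Daniely et al. (2015). Take $V\ge2$ shattered data, a target that generates them all, and $\varepsilon<\frac14$. Give one datum probability $1-4\varepsilon$, and spread the rest evenly. Let the learner exclude every member of the set that it has not seen. After at most $(V-1)/(16\varepsilon)$ draws, Markov's inequality shows that with probability at least $\frac12$ half of the rare data are unseen. The error is then at least $2\varepsilon$.

At fixed small $\varepsilon$ and $\delta$, the sample size that guarantees success for every consistent learner is therefore $\Theta(k\log n)$ in HG and, in the range of (2), $\Theta(k\log\log n)$ in OT. Both remain linear in $k$, but the slopes differ exponentially. By Theorem 4.2, the difference does not depend on multiple violations of one constraint. Gang effects among distinct constraints suffice to produce it.

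This conclusion concerns what consistency alone guarantees. A suitably designed learner for weighted models has a sample bound independent of $n$ (Daniely and Shalev-Shwartz, 2014). The performance of the best learner is governed by a different parameter, the DS dimension (Pabbaraju, 2026). Our results show that the choice among the grammars that fit the data can cost much more in HG than in OT.

The tableaux in our lower bounds are artificial, and the dimension of attested constraint sets may be far smaller. On the mathematical side, for fixed $k$, Theorem 4.1 places the coefficient of $\log\log n$ between $k-4$ and $k-1$ without determining it.

## Appendix: Proof of Lemma 3.2

We use Janson's inequality in the following form (Janson et al., 2000, Theorem 2.14). Select the elements of a finite set independently, and let $\mathcal A$ be a family of its subsets. Let $\mu$ be the expected number of members of $\mathcal A$ that are wholly selected. Let $\bar\Delta$ be the sum of $\Pr(A\cup A'\text{ is selected})$ over all ordered pairs of intersecting members, including $A=A'$. Then the probability that no member is wholly selected is at most $\exp(-\mu^2/(2\bar\Delta))$.

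Put $Q=hq$. The constant $C$ is chosen in Step 5, and $N$ is taken large in terms of $C$. Thus $m=(1+o(1))\,q\log N$ and $q=O(\log m)$.

**Step 1: small and large sets.** Suppose that $|F|\le m/4$. Charge 2 for each element of $F$ and $\log\frac43$ for each other element. The total charge is at most $0.82m$. We can therefore cut $[m]$ into $q$ possibly empty intervals, each with charge at most $0.82m/q+2$.

On a fixed interval, the quantities $2^{-\text{charge}}$ sum to 1 over all subsets. So at most $4\cdot2^{0.82m/q}$ subsets of that interval can occur as pieces of such an $F$. Exchanging the two charges handles $|F|\ge3m/4$. In all there are at most $8m^22^{0.82m/q}\le N^{0.9}$ pieces.

Make each piece the first list of a bundle, with any second list empty, and put these bundles in every family. They spell all the sets just considered, using at most $qN^{0.9}\le N/2$ bundles in total.

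**Step 2: random bundles.** To form a random list, give each element of $[m]$ an independent exponential *clock* of rate 1, and list the elements with clocks at most $2/Q$ in increasing order of their clocks. A random bundle consists of $h$ independent random lists. Let $\pi$ be its distribution.

A given list of length $j$ has probability $e^{-2m/Q}(e^{2/Q}-1)^j/j!\le e^7e^{-2m/Q}$. Hence $\pi(\omega)\le e^{14}e^{-2m/q}\le1/N$ for every bundle $\omega$.

Put $M=N/16$. Independently for each $i$ and $\omega$, add $\omega$ to $\mathcal B_i$ with probability $M\pi(\omega)$. The number of bundles added to one family has mean $M$. The total number of added bundles that contain a given element has mean at most $qMh\cdot2/Q=N/8$. By Chebyshev's inequality, all these $q+m$ numbers are at most $N/4$ with probability $1-o(1)$. The size conditions of the lemma then hold.

It remains to show that a fixed $F$ with $m/4<|F|<3m/4$ fails to be spelled with probability at most $e^{-m}$. A union bound over $F$ will then finish the proof. Write
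$$f=|F|,\qquad z=m-f,\qquad \Lambda=(m/f)^f(m/z)^z\le2^m .$$
The *$F$-prefix* of a list is its longest prefix contained in $F$. For a tuple of bundles $(\omega_1,\dots,\omega_q)$ and $I\subseteq[q]$, let $u_I$ be the number of elements of $F$ not covered by the $F$-prefixes in the bundles $\omega_i$ with $i\in I$. Call the tuple *good* if $u_{[q]}=0$ and, for every nonempty proper subset $I$,
$$\binom{u_I+z}{z}\ge\Lambda^{(q-|I|)/q}\,e^{\sqrt m}.\tag{5}$$
If a good tuple is selected, then $F$ is spelled.

**Step 3: completing a partial cover.** Suppose that $u$ elements of $F$ are uncovered. We claim that the $F$-prefixes of $j$ independent random bundles cover them with probability at most
$$m^{hj}\Big/\binom{u+z}{z}.\tag{6}$$
Removing the cutoff $2/Q$ can only help, and it makes each list a uniform permutation. Expose the $hj$ lists in turn. For a list to reduce the uncovered number from $s$ to $s'$, its first $s-s'$ entries among the $s$ uncovered elements and the $z$ elements outside $F$ must all be uncovered elements. This has probability
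$$\prod_{i=s'+1}^{s}\frac{i}{i+z}=\binom{s'+z}{z}\Big/\binom{s+z}{z}.$$
These factors telescope along any sequence of uncovered numbers from $u$ to 0. There are at most $m^{hj}$ such sequences, which proves (6).

**Step 4: the probability of a good tuple.** Let $\gamma=2^{-13}$. We show that $q$ independent random bundles form a good tuple with probability at least
$$\frac1{22\Lambda}\Big(\frac{\gamma m}{16Q}\Big)^{Q-1}.\tag{7}$$

For each list $c\in[Q]$, let $t_c$ be the least clock of an element outside $F$. The $t_c$ are independent exponentials of rate $z$. Put $T=\sum_ct_c$ and $T_0=\ln(m/z)$, so that $\frac14\le T_0\le\ln4$. Let $E$ be the set of vectors $(t_c)$ of the form
$$t_c=T\Big(\frac1Q+\eta_c-\eta_{c-1}\Big),\qquad T_0\le T\le T_0+\frac1m,$$
where $\eta_0=\eta_Q=0$ and $\eta_1,\dots,\eta_{Q-1}\in[0,\gamma/Q]$. The Jacobian of this parametrization is $T^{Q-1}$, so $E$ has volume at least $(\gamma T_0/Q)^{Q-1}/m$. On $E$ the joint density of the $t_c$ is $z^Qe^{-zT}\ge z^Qe^{-1}(z/m)^z$.

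On $E$ we also have $t_c\le2/Q$, so the $F$-prefix of list $c$ consists of the elements with clocks below $t_c$. Given $(t_c)$, these prefixes cover $F$ with probability $(1-e^{-T})^f\ge(f/m)^f$. Multiplying these bounds and using $z\ge m/4$, the probability that $(t_c)\in E$ and $F$ is covered is at least twice (7).

Now condition on a value $(t_c)\in E$ and on $F$ being covered. It suffices to show that (5) holds for all $I$ with conditional probability at least $\frac12$. The elements of $F$ remain independent under this conditioning.

Fix a nonempty proper $I$, and let $\theta T$ be the sum of the $t_c$ over the lists in the bundles outside $I$. An element of $F$ is missed by the bundles in $I$ with conditional probability $(e^{\theta T}-1)/(e^T-1)$. Since $e^{T_0}-1=f/z$, the mean of $u_I+z$ is $ze^{\theta T_0}+O(1)$. By Hoeffding's inequality, with probability at least $1-2^{q+1}e^{-2m^{1/3}}\ge\frac12$, every $u_I$ is within $m^{2/3}$ of its mean. In that case Stirling's formula gives
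$$\ln\binom{u_I+z}{z}=z\,\varphi(\theta T_0)+O(m^{2/3}\log m),\qquad \varphi(s)=se^s-(e^s-1)\ln(e^s-1).$$

Here $\varphi(0)=0$ and $z\varphi(T_0)=\ln\Lambda$. Also $\varphi'(s)=\sum_{i\ge0}e^{-is}/(i+1)$, so $\varphi''\le-\frac18$ on $(0,\ln4]$. This strong concavity yields
$$z\,\varphi(\theta T_0)\ge\theta\ln\Lambda+\frac{zT_0^2}{16}\,\theta(1-\theta)\ge\theta\ln\Lambda+\frac{m}{1024}\,\theta(1-\theta).$$

Put $\theta^*=(q-|I|)/q$ and $\kappa=\min(\theta^*,1-\theta^*)\ge1/q$. Every $t_c/T$ is within $\gamma/Q$ of $1/Q$. Summing over the lists inside and outside $I$ gives $|\theta-\theta^*|\le\gamma\kappa$, and hence $\theta(1-\theta)\ge\kappa/4$. As $\ln\Lambda\le m$, we conclude that
$$\ln\binom{u_I+z}{z}\ge\theta^*\ln\Lambda+\frac{m}{8192\,q}-O(m^{2/3}\log m).$$
This implies (5) for large $N$, and so proves (7).

**Step 5: Janson's inequality.** Lowering the selection probabilities can only make it less likely that a good tuple is selected. We may therefore replace $M$ by $M_F=M(\Lambda/2^m)^{1/q}\le M$. Regard a good tuple as the set of its $q$ pairs $(i,\omega_i)$. By (7), the expected number of selected good tuples satisfies
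$$\mu\ge\frac{M^q2^{-m}}{22}\Big(\frac{\gamma m}{16Q}\Big)^{Q-1}.$$
We have $m/Q\ge\frac13\log N$. The definition of $m$ thus gives $\log\mu\ge\log\log N+Cq-O(q)$, with an implied constant independent of $C$. Since $m\le2q\log N$, a sufficiently large $C$ ensures that $\mu\ge2^{q+1}m$.

Fix a good tuple and a nonempty proper $I$, and put $j=q-|I|$. Given that this tuple is selected, consider the selected good tuples that agree with it exactly on $I$. By (5) and (6), their expected number is at most
$$\frac{M_F^{\,j}\,m^{hj}}{\Lambda^{j/q}e^{\sqrt m}}=\big(M2^{-m/q}m^h\big)^je^{-\sqrt m}\le\exp\big(O(q\log m)-\sqrt m\big)\le1 .$$
For $I=[q]$ the corresponding number is exactly 1. Hence $\bar\Delta\le2^q\mu$. The probability that no good tuple is selected is at most $\exp(-\mu/2^{q+1})\le e^{-m}$, as required. □

## References

Agarwal, P. K., Sharir, M., 2000. Arrangements and their applications. In: Sack, J.-R., Urrutia, J. (Eds.), Handbook of Computational Geometry. Elsevier, pp. 49–119.

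Bane, M., Riggle, J., Sonderegger, M., 2010. The VC dimension of constraint-based grammars. Lingua 120, 1194–1208.

Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M. K., 1989. Learnability and the Vapnik-Chervonenkis dimension. J. ACM 36, 929–965.

Clarkson, K. L., Shor, P. W., 1989. Applications of random sampling in computational geometry, II. Discrete and Computational Geometry 4, 387–421.

Daniely, A., Sabato, S., Ben-David, S., Shalev-Shwartz, S., 2015. Multiclass learnability and the ERM principle. Journal of Machine Learning Research 16, 2377–2404.

Daniely, A., Shalev-Shwartz, S., 2014. Optimal learners for multiclass problems. In: Proceedings of COLT 2014. arXiv:1405.2420.

Enguehard, É., Flemming, E., Magri, G., 2018. Statistical learning theory and linguistic typology: a learnability perspective on OT's strict domination. In: Proceedings of the Society for Computation in Linguistics 1.

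Grünbaum, B., 1975. Venn diagrams and independent families of sets. Mathematics Magazine 48, 12–23.

Janson, S., Łuczak, T., Ruciński, A., 2000. Random Graphs. Wiley.

Legendre, G., Miyata, Y., Smolensky, P., 1990. Harmonic grammar – a formal multi-level connectionist theory of linguistic well-formedness: Theoretical foundations. In: Proceedings of the Twelfth Annual Conference of the Cognitive Science Society, pp. 388–395.

Magri, G., ms. Error-driven learning in Harmonic Grammar. Rutgers Optimality Archive.

McMullen, P., 1970. The maximum numbers of faces of a convex polytope. Mathematika 17, 179–184.

Merchant, N., Riggle, J., 2016. OT grammars, beyond partial orders: ERC sets and antimatroids. Natural Language and Linguistic Theory 34, 241–269.

Natarajan, B. K., 1989. On learning sets and functions. Machine Learning 4, 67–97.

Pabbaraju, C., 2026. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749.

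Prince, A., 2002. Entailed ranking arguments. Ms., Rutgers University. ROA-500.

Prince, A., Smolensky, P., 1993/2004. Optimality Theory: Constraint Interaction in Generative Grammar. Blackwell.

Rényi, A., Rényi, C., Surányi, J., 1951. Sur l'indépendance des domaines simples dans l'espace euclidien à $n$ dimensions. Colloquium Mathematicum 2, 130–135.

Riggle, J., 2009. The complexity of ranking hypotheses in Optimality Theory. Computational Linguistics 35, 47–59.

Rivest, R. L., Shamir, A., 1982. How to reuse a "write-once" memory. Information and Control 55, 1–19.

Tesar, B., Smolensky, P., 2000. Learnability in Optimality Theory. MIT Press.
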